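# STEEPEST DESCENT OVER COMMON ZEROS OF ACCRETIVE OPERATORS FOR NON-LIPSCHITZ UNIFORMLY ACCRETIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuyen and Trang gave a cyclic and a parallel algorithm for a variational inequality over the common zeros of finitely many m-accretive operators in a uniformly convex Banach space with a uniformly Gâteaux differentiable norm. Their assumptions on the governing mapping $F$ force $I-F$ to be a contraction. In the same spaces, we prove that both algorithms converge strongly for every continuous uniformly accretive $F$, provided the step has an explicit safeguard, which acts only finitely often. No Lipschitz, boundedness or growth condition is needed. If the space is also uniformly smooth, continuity can be dropped and the limit is a generalized solution. For the cyclic algorithm with an accretive $F$, these hypotheses are needed only near a solution, which is then assumed to exist. When the space is also uniformly smooth and has dimension at least two, we determine exactly the uniformly accretive mappings for which the safeguard can always be omitted.

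**Keywords.** Accretive operator; Common zero; Non-Lipschitz mapping; Steepest descent method; Variational inequality.

**2020 Mathematics Subject Classification.** 47H06, 47H09, 47J20, 47J25.

## 1. INTRODUCTION

Let $E$ be a real smooth Banach space with normalized duality mapping $j$, let $S\subset E$ be nonempty, closed and convex, and let $F:E\to E$. The variational inequality $\mathrm{VI}^*(F,S)$ asks for $p\in S$ such that
$$\langle F(p),j(u-p)\rangle\ge0,\quad\forall u\in S.\tag{1.1}$$

For a Hilbert space and a fixed point set $S$, Yamada [18] solved (1.1) in 2001 by the hybrid steepest-descent method, assuming $F$ Lipschitz and strongly monotone. In 2008, Ceng, Ansari and Yao [6] treated Banach spaces. They took $F$ to be $\delta$-strongly accretive and $\gamma$-strictly pseudocontractive with $\delta+\gamma>1$, which makes $I-F$ a contraction.

In 2019, Tuyen and Trang [17] considered $S=\bigcap_{i=1}^NA_i^{-1}0$, where each $A_i$ is m-accretive. Write $J_{i,n}=(I+r_n^iA_i)^{-1}$. From $x_n$, they compute $y_n$ either by the cyclic rule
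$$y_n^0=x_n,\qquad y_n^i=(1-\beta_n^i)y_n^{i-1}+\beta_n^iJ_{i,n}y_n^{i-1}\quad(1\le i\le N),\qquad y_n=y_n^N,\tag{1.2}$$
or by the parallel rule
$$y_n^i=(1-\beta_n^i)x_n+\beta_n^iJ_{i,n}x_n,\qquad \|y_n^{i_n}-x_n\|=\max_{1\le i\le N}\|y_n^i-x_n\|,\qquad y_n=y_n^{i_n}.\tag{1.3}$$
Consider the conditions

C1) $r_n^i\ge r>0$ for all $n$ and $i$;

C2) $0<\alpha\le\beta_n^i\le1$ for all $n$ and $i$;

C3) $\{\lambda_n\}\subset(0,1)$, $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$.

Their main result reads as follows.

**Theorem 1.1.** [17, Theorems 3.1 and 3.3] *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm, and let $S\ne\emptyset$. Let $F$ be $\delta$-strongly accretive and $\gamma$-strictly pseudocontractive with $\delta+\gamma>1$. Assume* C1)–C3) *and $\sup_{n,i}\beta_n^i<1$. Then, with either rule, the sequence $x_{n+1}=y_n-\lambda_nF(y_n)$ converges strongly to the unique solution of $\mathrm{VI}^*(F,S)$.*

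In the same spaces, Aoyama and Toyoda [1, 2] proved general Halpern and viscosity theorems that allow unrelaxed resolvents but keep a contraction hypothesis; see also Buong [4]. Lipschitz strongly accretive mappings have been treated under power-type smoothness of the space, for example in [16].

The results known to us for explicit methods with non-Lipschitz mappings concern special situations. Morales and Chidume [12] considered bounded demicontinuous mappings in uniformly smooth spaces, without constraints. In Hilbert spaces, He and Xu [10] studied boundedly Lipschitz mappings and Maingé [11] studied subgradient methods. In Euclidean spaces, Fukushima [9] and Cegielski, Gibali, Reich and Zalas [5] used normalized steps for continuous strongly monotone mappings.

In this paper, we keep the spaces and the rules of Theorem 1.1 and weaken the assumptions on $F$. We use the following variant of the normalized step of [9]:
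$$x_{n+1}=y_n-\mu_nF(y_n),\qquad \mu_n=\min\Big\{\lambda_n,\frac{\sqrt{\lambda_n}}{\|F(y_n)\|}\Big\},\tag{1.4}$$
with $\mu_n=\lambda_n$ if $F(y_n)=0$. Under C1)–C3), we prove the following.

1. Both algorithms converge strongly for every continuous uniformly accretive $F$, and $\mu_n=\lambda_n$ for all large $n$. If $E$ is also uniformly smooth, then $F$ may be any uniformly accretive mapping, and the limit is the unique generalized solution (Theorem 3.3).

2. If $F$ is accretive and a generalized solution $p$ exists, the cyclic algorithm needs these hypotheses only near $p$. No coercivity is required (Theorem 3.1). The same is true of the parallel algorithm if its iterates are bounded (Theorem 3.2).

3. The original step $\mu_n=\lambda_n$ works for every continuous uniformly accretive $F$ of linear growth, a statement that contains Theorem 1.1. If $E$ is also uniformly smooth and $\dim E\ge2$, the original step works for a uniformly accretive $F$ and all admissible data if and only if
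$$\liminf_{R\to\infty}\frac{M_F(R)}{R}<\infty,\qquad\text{where } M_F(R)=\sup_{\|x\|\le R}\|F(x)\|\in[0,\infty]\tag{1.5}$$
(Theorem 3.4).

The usual analysis compares $F(y_n)$ with $F(x_{n+1})$, or $j(y_n-p)$ with $j(x_{n+1}-p)$, and so needs uniform continuity of $F$ or of $j$. We move the reference point instead. The point $z_n=p+\mu_nF(y_n)$ satisfies $y_n-z_n=x_{n+1}-p$, so accretivity between $y_n$ and $z_n$ produces exactly the required functional. Coercivity is avoided by extending the customary asymptotic inequality to unbounded sequences.

Section 2 collects the tools and Section 3 contains the main results. Applications are given in Section 4 and examples in Section 5.

## 2. PRELIMINARIES

From now on, $E$ is a real uniformly convex Banach space with a uniformly Gâteaux differentiable norm. The closed ball with centre $x$ and radius $\rho>0$ is $B(x,\rho)$. For $x\ne0$, put $\hat\jmath(x)=j(x/\|x\|)$. We use the following standard facts (see [2, 7]).

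(J1) $j$ is a bijection of $E$ onto $E^*$, $j(tx)=tj(x)$ for $t\in\mathbb R$, and $j^{-1}$ is uniformly continuous on bounded sets.

(J2) For each $a\in E$, the function $x\mapsto\langle a,j(x)\rangle$ is uniformly continuous on bounded sets. If $E$ is uniformly smooth, $j$ is norm-to-norm uniformly continuous on bounded sets.

Whenever the expressions are defined, we have
$$\|x\|\le\|y\|+\langle x-y,\hat\jmath(x)\rangle,\qquad \|x\|^2\le\|y\|^2+2\langle x-y,j(x)\rangle,\tag{2.1}$$
$$\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|x\|}.\tag{2.2}$$

An operator $A:E\to2^E$ is *accretive* if $\langle a-b,j(x-y)\rangle\ge0$ for $a\in Ax$ and $b\in Ay$. It is *m-accretive* if, in addition, $I+sA$ is onto for one, and hence for every, $s>0$. In that case $J_s^A=(I+sA)^{-1}$ is nonexpansive, $\mathrm{Fix}(J_s^A)=A^{-1}0$, and
$$J_s^Ax=J_r^A\Big(\frac rsx+\Big(1-\frac rs\Big)J_s^Ax\Big),\qquad r,s>0.\tag{2.3}$$

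Throughout, $A_1,\dots,A_N$ are m-accretive and $S=\bigcap_iA_i^{-1}0\ne\emptyset$. By [3, Lemma 3], the nonexpansive mapping $T=\frac1N\sum_iJ_r^{A_i}$ satisfies $\mathrm{Fix}(T)=S$.

If $F:E\to E$ is accretive, $z\in E$ and $\|e\|=1$, then
$$t\mapsto\langle F(z+te),j(e)\rangle\quad\text{is nondecreasing.}\tag{2.4}$$

We call $F$ *uniformly accretive on* $D\subset E$ if for every $\varepsilon>0$ there is $\eta>0$ such that
$$\langle F(x)-F(y),j(x-y)\rangle\ge\eta\qquad\text{for all }x,y\in D\text{ with }\|x-y\|\ge\varepsilon.$$
When $D=E$, we simply say *uniformly accretive*. Every strongly accretive mapping, that is, one with $\langle F(x)-F(y),j(x-y)\rangle\ge\delta\|x-y\|^2$ for some $\delta>0$, has this property.

For a uniformly accretive $F$, there is $\delta>0$ such that
$$\langle F(x)-F(y),\hat\jmath(x-y)\rangle\ge\delta\|x-y\|\qquad\text{whenever }\|x-y\|\ge1.\tag{2.5}$$
Indeed, if $\eta$ corresponds to $\varepsilon=1$, the function in (2.4) increases by at least $\eta$ on every interval of length one. Thus $\delta=\eta/2$ will do.

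For discontinuous mappings we use the Krasovskii regularization
$$\overline F(p)=\bigcap_{\rho>0}\overline{\mathrm{conv}}\,F(B(p,\rho)).$$
A point $p\in S$ is a *generalized solution* of $\mathrm{VI}^*(F,S)$ if some $w\in\overline F(p)$ satisfies
$$\langle w,j(u-p)\rangle\ge0,\quad\forall u\in S.\tag{2.6}$$
We always have $F(p)\in\overline F(p)$. If $F$ is continuous at $p$, then $\overline F(p)=\{F(p)\}$ and (2.6) is (1.1).

**Lemma 2.1.** ([13, 14]; see also [2, Lemma 2.3]) *For $a\in E$ and $t\in(0,1)$, let $z_t=ta+(1-t)Tz_t$. As $t\to0^+$, $z_t$ converges strongly to the unique point $Qa\in S$ such that $\langle a-Qa,j(u-Qa)\rangle\le0$ for all $u\in S$. The mapping $Q$ is a nonexpansive retraction of $E$ onto $S$.*

Results of the next type go back to Fitzpatrick, Hess and Kato [8]. We include a proof for our setting.

**Lemma 2.2.** *An accretive mapping $F:E\to E$ is bounded on a neighbourhood of each $p\in E$.*

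*Proof.* By Baire's theorem, there is $k$ such that the closure of
$$\{a\in E:\ \|F(p+a)\|\le k,\ \|F(p-a)\|\le k\}$$
contains a ball $B(a_0,2\rho)$. Accretivity and (J2) then give
$$\langle F(y),j(y-z)\rangle\ge-k\|y-z\|\qquad\text{for } y\in E,\ z\in B(p\pm a_0,2\rho).$$
For $y\in B(p,\rho)$ and $a\in B(a_0,\rho)$, the choices $z=y\pm a$ yield $|\langle F(y),j(a)\rangle|\le k(\|a_0\|+\rho)$. By (J1), $j(B(a_0,\rho))$ contains a ball of $E^*$. Hence $F$ is bounded on $B(p,\rho)$. □

The following lemma extends to unbounded sequences an inequality that is well known for bounded approximate fixed point sequences; compare [2, Lemma 2.2].

**Lemma 2.3.** *Let $p\in S$ and $w\in E$ satisfy* (2.6). *Suppose that $\inf_k\|a_k-p\|>0$ and*
$$\limsup_{k\to\infty}\big(\|a_k-J_r^{A_i}z\|-\|a_k-z\|\big)\le0\qquad\text{for all } z\in E,\ 1\le i\le N.\tag{2.7}$$
*Then $\liminf_k\langle w,\hat\jmath(a_k-p)\rangle\ge0$.*

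*Proof.* By convexity of the norm, (2.7) also holds with $T$ in place of $J_r^{A_i}$. Apply Lemma 2.1 with $a=p-w$. By (2.6), $z_t\to p$. Moreover,
$$Tz_t-z_t=\frac{t}{1-t}(z_t-p+w).$$
For small $t$, no $a_k$ equals $z_t$, and (2.1) gives
$$\langle Tz_t-z_t,\hat\jmath(a_k-z_t)\rangle\ge\|a_k-z_t\|-\|a_k-Tz_t\|.$$
Therefore $\liminf_k\langle w,\hat\jmath(a_k-z_t)\rangle\ge-\|z_t-p\|$. By (2.2) and (J2), $\langle w,\hat\jmath(a_k-z_t)\rangle\to\langle w,\hat\jmath(a_k-p)\rangle$ as $t\to0^+$, uniformly in $k$. The assertion follows. □

**Lemma 2.4.** *Let $A$ be m-accretive, $p\in A^{-1}0$, $s_k\ge r>0$ and $0<\alpha\le\beta_k\le1$. Let $\inf_k\|a_k-p\|>0$, put $a_k'=(1-\beta_k)a_k+\beta_kJ_{s_k}^Aa_k$, and suppose that $\|a_k-p\|-\|a_k'-p\|\to0$. Then*

(a) *$\|a_k-a_k'\|/\|a_k-p\|\to0$;*

(b) *$\|a_k-z\|-\|a_k'-z\|\to0$ for every $z\in E$;*

(c) *$\limsup_k(\|a_k-J_r^Az\|-\|a_k-z\|)\le0$ for every $z\in E$.*

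*Proof.* Put $b_k=J_{s_k}^Aa_k$. Convexity of the norm gives
$$0\le\alpha(\|a_k-p\|-\|b_k-p\|)\le\|a_k-p\|-\|a_k'-p\|\to0.$$
Since $\langle a_k-b_k,j(b_k-p)\rangle\ge0$, we have $\|b_k-p\|\le\|\frac12(a_k+b_k)-p\|$. Dividing by $\|a_k-p\|$ and using uniform convexity, we obtain
$$\|a_k-b_k\|/\|a_k-p\|\to0.\tag{2.8}$$
This proves (a).

Let $\{c_k\}$ be either $\{b_k\}$ or $\{a_k'\}$. We claim that
$$\|a_k-z\|-\|c_k-z\|\to0\qquad\text{for every }z\in E.\tag{2.9}$$
By passing to subsequences, we may assume that $\{a_k\}$ is bounded or that $\|a_k\|\to\infty$. In the first case, $a_k-c_k\to0$ by (2.8).

In the second case, (2.1) gives, for large $k$,
$$\langle p-z,\hat\jmath(a_k-p)\rangle\le\|a_k-z\|-\|a_k-p\|\le\langle p-z,\hat\jmath(a_k-z)\rangle,$$
and the same holds for $c_k$. By (2.2), (2.8) and (J2), the four bounds differ from one another by null sequences. Since $\|a_k-p\|-\|c_k-p\|\to0$, we get (2.9), and hence (b).

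Finally, (2.3) implies $\|b_k-J_r^Az\|\le\max\{\|a_k-z\|,\|b_k-z\|\}$. Applying (2.9) at $z$ and at $J_r^Az$ proves (c). □

## 3. MAIN RESULTS

Let $F:E\to E$ be accretive. We say that $F$ is *regular at* $p\in E$ if both of the following hold:

R1) $F$ is uniformly accretive on some ball centred at $p$;

R2) $F$ is continuous at $p$, or $E$ is uniformly smooth.

We begin with three estimates for a single steepest-descent step.

**Lemma 3.1.** *Let $F$ be accretive and $p\in E$. For $y\in E$ and $\mu>0$, write $v=F(y)$ and $x=y-\mu v$. The following hold with constants independent of $y$ and $\mu$.*

(a) *For every $R>0$ there are $\rho,c,K>0$ such that*
$$\langle v,j(x-p)\rangle\ge c\|v\|-K\qquad\text{if }\mu\|v\|\le\rho\text{ and }\|x-p\|\le R.$$

(b) *If $F$ is regular at $p$ and $w\in\overline F(p)$, then for every $\varepsilon>0$ there are $\rho,\eta>0$ such that*
$$\langle v-w,\hat\jmath(x-p)\rangle\ge\eta\qquad\text{if }\mu\|v\|\le\rho\text{ and }\|x-p\|\ge\varepsilon.$$

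(c) *If $F$ is uniformly accretive, there are $\rho,R>0$ such that $\|x-p\|\le\max\{\|y-p\|,R\}$ if $\mu\|v\|\le\rho$.*

*Proof.* Put $z=p+\mu v$, so that $y-z=x-p$. By Lemma 2.2, there are $\rho_0,M>0$ with $\|F\|\le M$ on $B(p,2\rho_0)$.

(a) Take $\rho=\rho_0$. We may assume $v\ne0$. By (J1), there is $c\in(0,1]$, depending only on $R$ and $\rho_0$, such that
$$j(x-p)-c\,\hat\jmath(v)=j(x-p-h)$$
for some $h$ with $\|h\|\le\rho_0$. This functional has norm at most $R+1$. Since $x-p-h=y-(z+h)$ and $z+h\in B(p,2\rho_0)$, accretivity gives
$$\langle v,j(x-p)\rangle-c\|v\|\ge\langle F(z+h),j(x-p-h)\rangle\ge-M(R+1).$$

(b) Decrease $\rho_0$ so that $F$ is uniformly accretive on $B(p,2\rho_0)$. We may assume $\varepsilon\le\rho_0$. Choose $\eta>0$ such that
$$\langle F(a)-F(b),j(a-b)\rangle\ge2\varepsilon\eta\qquad\text{for }a,b\in B(p,2\rho_0),\ \|a-b\|\ge\varepsilon/2.\tag{3.1}$$
Let $\rho\le\varepsilon/4$, $e=(x-p)/\|x-p\|$ and $a=z+\varepsilon e\in B(p,2\rho_0)$. Since $y=z+\|x-p\|e$, (2.4) gives $\langle v,j(e)\rangle\ge\langle F(a),j(e)\rangle$. It is therefore enough to show that
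$$\langle F(a)-w,j(e)\rangle\ge\eta.\tag{3.2}$$

Suppose that $F$ is continuous at $p$, so that $w=F(p)$. Choose $\rho$ so small that $\|F-w\|\le\eta$ on $B(p,\rho)$. Then (3.1) with $b=z$ gives (3.2).

Suppose instead that $E$ is uniformly smooth. For every $b\in B(p,\rho)$ we have $\|(a-b)-\varepsilon e\|\le2\rho\le\varepsilon/2$. By (J2), we can choose $\rho$, independently of $e$, $z$ and $b$, so that
$$2M\|j(a-b)-\varepsilon j(e)\|\le\varepsilon\eta.$$
Then (3.1) gives $\langle F(a)-F(b),j(e)\rangle\ge\eta$ for all $b\in B(p,\rho)$. As $w\in\overline{\mathrm{conv}}\,F(B(p,\rho))$, (3.2) follows.

(c) Take $\rho=\rho_0$ and $R=\max\{1,M/\delta\}$, with $\delta$ from (2.5). If $\|x-p\|>R$, then (2.5), applied to $y$ and $z$, gives
$$\langle v,\hat\jmath(x-p)\rangle\ge\delta\|x-p\|-M\ge0.$$
By (2.1), $\|x-p\|\le\|y-p\|$. □

### 3.1. A cyclic algorithm

**Algorithm 3.1.** Choose $x_0\in E$. Given $x_n$, compute $y_n$ by (1.2), choose $\mu_n>0$, and set
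$$x_{n+1}=y_n-\mu_nF(y_n).$$

The step $\mu_n$ may depend on the iterates. We require only the following.

C4) The numbers $\tau_n=\mu_n(1+\|F(y_n)\|)$ satisfy $\tau_n\to0$ and $\sum_n\tau_n=\infty$.

Under C3), rule (1.4) guarantees C4) for every $F$, because it gives $\lambda_n\le\tau_n\le\lambda_n+\sqrt{\lambda_n}$.

**Theorem 3.1.** *Let $F:E\to E$ be accretive, and let $p$ be a generalized solution of $\mathrm{VI}^*(F,S)$ at which $F$ is regular. If* C1), C2) *and* C4) *hold, then the sequence generated by Algorithm 3.1 converges strongly to $p$.*

*Proof.* Let $w\in\overline F(p)$ satisfy (2.6). Put
$$v_n=F(y_n),\qquad d_n=\|x_n-p\|,\qquad\sigma_n=d_n-\|y_n-p\|.$$
The relaxed resolvents are nonexpansive and fix $p$. Hence $\|y_n^i-p\|$ is nonincreasing in $i$, and $\sigma_n\ge0$. Also, $\|x_{n+1}-y_n\|\le\tau_n\to0$.

Fix $\varepsilon>0$ and let $\Lambda=\{n:d_{n+1}\ge\varepsilon\}$. For $n\in\Lambda$, put $f_n=\hat\jmath(x_{n+1}-p)$. By (2.1),
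$$d_{n+1}\le d_n-\sigma_n-\mu_n\langle v_n,f_n\rangle,\qquad n\in\Lambda.\tag{3.3}$$

**Step 1.** *If $n_k\in\Lambda$, $n_k\to\infty$ and $\sigma_{n_k}\to0$, then $\liminf_k\langle w,f_{n_k}\rangle\ge0$.*

For large $k$, all the points $y_{n_k}^i$ are at distance at least $\varepsilon/2$ from $p$. For each $i$,
$$0\le\|y_{n_k}^{i-1}-p\|-\|y_{n_k}^i-p\|\le\sigma_{n_k}\to0.$$
Thus Lemma 2.4 applies to $A_i$ with $a_k=y_{n_k}^{i-1}$ and $a_k'=y_{n_k}^i$. Part (b), used for all $i$, and $x_{n+1}-y_n\to0$ give
$$\|y_{n_k}^{i-1}-z\|-\|x_{n_k+1}-z\|\to0\qquad\text{for all }z\in E,\ 1\le i\le N.$$
Together with part (c), this shows that $\{x_{n_k+1}\}$ satisfies (2.7). Lemma 2.3 gives the claim.

**Step 2.** *The sequence $\{x_n\}$ is bounded.*

By Lemma 3.1(b), there is $\eta>0$ with $\langle v_n-w,f_n\rangle\ge\eta$ for all large $n\in\Lambda$. There is also $\sigma>0$ such that $\langle w,f_n\rangle\ge-\eta/2$ for all large $n\in\Lambda$ with $\sigma_n\le\sigma$. Otherwise we could choose $n_k\ge k$ in $\Lambda$ with $\sigma_{n_k}\le1/k$ and $\langle w,f_{n_k}\rangle<-\eta/2$, contrary to Step 1.

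Every large $n\in\Lambda$ therefore falls into one of two cases.

*Case 1:* $\sigma_n>\sigma$. Then (3.3) gives $d_{n+1}\le d_n-\sigma+\tau_n\le d_n-\tau_n$.

*Case 2:* $\sigma_n\le\sigma$. Then $\langle v_n,f_n\rangle\ge\eta/2$, and (3.3) gives $d_{n+1}\le d_n-\mu_n\langle v_n,f_n\rangle$.

It follows that
$$d_{n+1}\le\max\{d_n,\varepsilon\}\qquad\text{for all large }n.\tag{3.4}$$
In particular, there is $R>0$ with $d_n\le R$ for all $n$.

**Step 3.** *We have $d_n\le\varepsilon$ for all large $n$.*

For large $n$ in Case 2, Lemma 3.1(a) gives $c\|v_n\|\le K+R\langle v_n,f_n\rangle$. Since $1\le\frac2\eta\langle v_n,f_n\rangle$, we obtain
$$1+\|v_n\|\le\Big(\frac2\eta+\frac{2K}{c\eta}+\frac Rc\Big)\langle v_n,f_n\rangle.$$
Combining the two cases, we find $\kappa>0$ such that $d_{n+1}\le d_n-\kappa\tau_n$ for all large $n\in\Lambda$. Since $\sum_n\tau_n=\infty$, infinitely many $n$ lie outside $\Lambda$. For such an $n$ we have $d_{n+1}<\varepsilon$, and (3.4) completes the step.

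As $\varepsilon$ was arbitrary, $x_n\to p$. □

### 3.2. A parallel algorithm

**Algorithm 3.2.** Choose $x_0\in E$. Given $x_n$, compute $y_n$ by (1.3), choose $\mu_n>0$, and set
$$x_{n+1}=y_n-\mu_nF(y_n).$$

**Theorem 3.2.** *Let $F$ and $p$ be as in Theorem 3.1, and assume* C1), C2) *and* C4). *If the sequence generated by Algorithm 3.2 is bounded, then it converges strongly to $p$.*

*Proof.* Keep the notation of the preceding proof. Again $\sigma_n\ge0$ and (3.3) holds, so only Step 1 needs a new argument. It is enough to treat subsequences along which $i_{n_k}$ is constant.

For large $k$, we have $\|x_{n_k}-p\|\ge\varepsilon/2$. Lemma 2.4(a) and boundedness give $y_{n_k}-x_{n_k}\to0$. By the choice of $i_n$, it follows that $y_{n_k}^i-x_{n_k}\to0$ for every $i$. Thus Lemma 2.4(c) applies to every $A_i$ with $a_k=x_{n_k}$ and $a_k'=y_{n_k}^i$.

Since $x_{n_k+1}-x_{n_k}\to0$, the sequence $\{x_{n_k+1}\}$ satisfies (2.7). Lemma 2.3 now gives Step 1. □

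### 3.3. Uniformly accretive mappings

When $F$ is uniformly accretive on the whole space, neither solvability nor boundedness has to be assumed. The existence proof adapts the minimization argument of Reich [13] and Takahashi and Ueda [14] to weighted averages along an explicit iteration.

**Theorem 3.3.** *Let $F:E\to E$ be uniformly accretive. Suppose that $F$ is continuous or that $E$ is uniformly smooth. Then $\mathrm{VI}^*(F,S)$ has a unique generalized solution $p$, which solves* (1.1) *if $F$ is continuous. Under* C1), C2) *and* C4), *Algorithms 3.1 and 3.2 converge strongly to $p$.*

*Proof.* The mapping $F$ is regular at every point. Suppose that $p$ is a generalized solution. In both algorithms $\|y_n-p\|\le\|x_n-p\|$, so the iterates are bounded by Lemma 3.1(c). Theorems 3.1 and 3.2 give convergence to $p$. Uniqueness follows, since one run of Algorithm 3.1 with rule (1.4) converges to every generalized solution. It remains to prove existence.

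**Step 1.** *An auxiliary iteration.*

Let $Q$ be as in Lemma 2.1. Choose $y_0\in S$ and define
$$v_n=F(y_n),\quad\mu_n=\frac1{(n+1)(1+\|v_n\|)},\quad x_{n+1}=y_n-\mu_nv_n,\quad y_{n+1}=Qx_{n+1}.$$
Then $x_{n+1}-y_n\to0$. Both sequences are bounded, by Lemma 3.1(c) at the point $y_0$.

For $u\in S$, put $\theta_n(u)=\langle v_n,j(x_{n+1}-u)\rangle$. By (2.1),
$$\|y_{n+1}-u\|^2\le\|x_{n+1}-u\|^2\le\|y_n-u\|^2-2\mu_n\theta_n(u),$$
and therefore
$$\sum_{k=0}^n\mu_k\theta_k(u)\le\tfrac12\|y_0-u\|^2.\tag{3.5}$$
Lemma 3.1(a) gives $c,K>0$, depending on $u$, with
$$\theta_n(u)\ge c\|v_n\|-K\qquad\text{for all large }n.\tag{3.6}$$
Hence $\mu_n\theta_n(u)\ge\frac c{n+1}-(c+K)\mu_n$ for large $n$, and (3.5) forces $\sum_n\mu_n=\infty$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a bounded real sequence $\{\xi_n\}$, let
$$\operatorname{Av}(\xi_n)=\lim_{n\to\mathcal U}\frac{\sum_{k\le n}\mu_k\xi_k}{\sum_{k\le n}\mu_k}.$$
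This is a positive linear functional that extends the ordinary limit. By (3.5), for $u\in S$,
$$\{\xi_n\}\text{ bounded and }\xi_n\le\theta_n(u)\text{ for all large }n\quad\Longrightarrow\quad\operatorname{Av}(\xi_n)\le0.\tag{3.7}$$

**Step 2.** *The iterates concentrate at a point of $S$.*

The function $\varphi(x)=\operatorname{Av}(\|y_n-x\|^2)$ is convex, continuous and coercive, so it attains its minimum. Since $y_n\in S$, we have $\varphi(Qx)\le\varphi(x)$. Thus there is a minimizer $p\in S$.

For $a\in E$ and $s>0$, (2.1) and $\varphi(p+sa)\ge\varphi(p)$ give
$$\operatorname{Av}(\langle a,j(y_n-p-sa)\rangle)\le0.$$
Let $s\to0^+$ and apply the result to $\pm a$. By (J2) and $x_{n+1}-y_n\to0$,
$$\operatorname{Av}(\langle a,j(x_{n+1}-p)\rangle)=0,\qquad a\in E.\tag{3.8}$$

Choose $\rho_0,M>0$ with $\|F\|\le M$ on $B(p,2\rho_0)$. Let $\chi_n^\varepsilon=1$ if $\|x_{n+1}-p\|\ge\varepsilon$, and let $\chi_n^\varepsilon=0$ otherwise. For $0<\varepsilon'<\varepsilon\le\rho_0$, apply Lemma 3.1(b) with $w=F(p)$ to both $\varepsilon$ and $\varepsilon'$. When $\|x_{n+1}-p\|<\varepsilon'$, use the bound $M$ instead. For all large $n$, this gives
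$$\theta_n(p)\ge\langle F(p),j(x_{n+1}-p)\rangle+\varepsilon\eta\chi_n^\varepsilon-2M\varepsilon',$$
where $\eta>0$ does not depend on $\varepsilon'$. By (3.7) and (3.8), $\varepsilon\eta\operatorname{Av}(\chi_n^\varepsilon)\le2M\varepsilon'$. Hence
$$\operatorname{Av}(\chi_n^\varepsilon)=0,\qquad0<\varepsilon\le\rho_0.\tag{3.9}$$

**Step 3.** *The point $p$ is a generalized solution.*

The sequence $v_n'=(1-\chi_n^{\rho_0})v_n$ is bounded. By reflexivity, there is $w\in E$ with
$$\langle w,f\rangle=\operatorname{Av}(\langle v_n',f\rangle),\qquad f\in E^*.$$
For $\varepsilon\le\rho_0$, we have $v_n'\in F(B(p,2\varepsilon))$ for all large $n$ with $\chi_n^\varepsilon=0$. By (3.9) and the separation theorem, $w\in\overline F(p)$.

Fix $u\in S$ and $\kappa>0$. If $\varepsilon$ is small enough, then
$$|\theta_n(u)-\langle v_n',j(p-u)\rangle|\le\kappa$$
for all large $n$ with $\chi_n^\varepsilon=0$. When $E$ is uniformly smooth, this follows from the norm continuity of $j$ and $\|v_n\|\le M$. When $F$ is continuous, these $v_n$ are uniformly close to $F(p)$, and we use (J2) with $a=F(p)$.

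For the other large indices, (3.6) gives $\theta_n(u)\ge-K$. So there is a constant $K'$ with
$$\theta_n(u)\ge\langle v_n',j(p-u)\rangle-\kappa-K'\chi_n^\varepsilon$$
for all large $n$. By (3.7) and (3.9), $\langle w,j(p-u)\rangle\le\kappa$. Letting $\kappa\to0$ proves (2.6). □

**Remark 3.1.** In Theorems 3.1–3.3 we have $y_n\to p$, so $\{F(y_n)\}$ is bounded by Lemma 2.2. Under C3), rule (1.4) therefore gives $\mu_n=\lambda_n$ for all large $n$. From some index on, the safeguarded algorithms coincide with those of [17].

### 3.4. The original step size

We now ask when the safeguard can be omitted. The obstruction is the following.

**Proposition 3.1.** *Let $\dim E\ge2$, and let $F:E\to E$ be accretive with $M_F(R)/R\to\infty$. There are an m-accretive operator $A$ with $A^{-1}0=\{0\}$, a point $x_0$ and a sequence $\{\lambda_n\}$ satisfying* C3) *such that the iteration*
$$y_n=\tfrac12x_n+\tfrac12J_1^Ax_n,\qquad x_{n+1}=y_n-\lambda_nF(y_n)$$
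*satisfies $\|x_n\|\to\infty$.*

*Proof.* We construct the orbit first and then fit an operator to it. Two observations are needed.

First, $M_F(R)=\sup_{\|x\|=R}\|F(x)\|$. Indeed, if $F(x)\ne0$ and $e=F(x)/\|F(x)\|$, then (2.4) gives $\|F(x+te)\|\ge\|F(x)\|$ for all $t\ge0$.

Second, the unit circle of a normed plane has length at most $8$, by Gołąb's theorem (see [15]). Hence, with $m=4000$, any two unit vectors are the ends of a chain $e_0,\dots,e_m$ of unit vectors with $\|e_{i+1}-e_i\|\le10^{-3}$.

Put $q=3/4$ and $L=1+2q^{-2m}$. The orbit consists of rounds $k=0,1,\dots$, each of $m$ iterations. Round $k$ starts at a point $x^{(0)}$ of norm $t_k$. Set
$$R_k=q^mt_k,\qquad\ell_k=\max\Big\{\frac1{k+2},\frac{2LR_k}{M_F(R_k)}\Big\},$$
where a quotient with infinite denominator is $0$. We take $t_0$ so large that $2LR/M_F(R)<1$ for all $R\ge R_0$.

Since $LR_k/\ell_k<M_F(R_k)$, there is $b_k$ with $\|b_k\|=R_k$ and $\ell_k\|F(b_k)\|\ge LR_k$. Join $e_0=x^{(0)}/t_k$ to $e_m=b_k/R_k$ by a chain as above. For $0\le i<m$, define
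$$y^{(i)}=q^{i+1}t_ke_{i+1},\qquad x^{(i+1)}=y^{(i)}-\lambda^{(i)}F(y^{(i)}).$$
For $i<m-1$, choose $\lambda^{(i)}\in(0,\frac1{k+2})$ so small that $\|x^{(i+1)}-y^{(i)}\|\le10^{-3}\|y^{(i)}\|$. Take $\lambda^{(m-1)}=\ell_k$, and start the next round at $x^{(m)}$.

Since $y^{(m-1)}=b_k$, we have $t_{k+1}\ge(L-1)R_k$, that is, $R_{k+1}\ge2t_k$. Thus $R_k$ increases to infinity, and the resulting sequence $\{\lambda_n\}$ satisfies C3).

Within round $k$, we have $\|x^{(i)}-q^it_ke_i\|\le10^{-3}q^it_k$ for $0\le i<m$. The norms of these points lie in $[R_k,t_k]$, and consecutive ones differ by a factor of at least $5/4$. Therefore $\|x_n\|\to\infty$, and any two of the numbers $\|x_n\|$ differ by a factor of at least $5/4$. Furthermore,
$$\|4y^{(i)}-3x^{(i)}\|\le6\cdot10^{-3}q^it_k\le\|x^{(i)}\|/100.$$

Define $\Gamma:[0,\infty)\to E$ by $\Gamma(0)=0$, $\Gamma(\|x_n\|)=4y_n-3x_n$, and affine interpolation. For consecutive nodes $s<t$,
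$$\|\Gamma(t)-\Gamma(s)\|\le\frac{t+s}{100}\le\frac9{100}(t-s).$$
So $G(x)=\Gamma(\|x\|)$ is $\frac13$-Lipschitz, and $G(0)=0$.

Let $J=\frac12(I+G)$, and let $A$ have graph $\{(Jx,x-Jx):x\in E\}$. With $a=x-x'$ and $g=G(x)-G(x')$, we have
$$\langle a-g,j(a+g)\rangle\ge\|a+g\|\,(\|a\|-3\|g\|)\ge0.$$
Thus $A$ is accretive. Since $I+A$ is onto, $A$ is m-accretive, with $J_1^A=J$ and $A^{-1}0=\mathrm{Fix}(G)=\{0\}$. Finally,
$$\tfrac12x_n+\tfrac12Jx_n=\tfrac14\big(3x_n+G(x_n)\big)=y_n,$$
as required. □

**Theorem 3.4.** *Let $F:E\to E$ be uniformly accretive, and take $\mu_n=\lambda_n$ in Algorithms 3.1 and 3.2.*

(a) *Suppose that $F$ is continuous and $\sup_x\|F(x)\|/(1+\|x\|)<\infty$. Under* C1)–C3), *both algorithms converge strongly to the unique solution of $\mathrm{VI}^*(F,S)$.*

(b) *Suppose that $E$ is uniformly smooth and* (1.5) *holds. Under* C1)–C3), *both algorithms converge strongly to the unique generalized solution.*

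(c) *If $\dim E\ge2$ and* (1.5) *fails, then both algorithms diverge for some data satisfying* C1)–C3), *with $N=1$ and $S=\{0\}$.*

*Proof.* Part (c) is Proposition 3.1, because the two algorithms coincide when $N=1$.

For (a) and (b), let $p$ be given by Theorem 3.3. It suffices to find $\lambda^*>0$ and arbitrarily large $R$ such that $F$ is bounded on $B(p,R)$ and $I-\lambda F$ maps this ball into itself for $0<\lambda\le\lambda^*$. Indeed, choose $n_0$ with $\lambda_n\le\lambda^*$ for $n\ge n_0$, and then choose such a ball containing $x_{n_0}$. All later $x_n$ and $y_n$ stay in it. Hence $\{F(y_n)\}$ is bounded, C4) holds, and Theorem 3.3 applies.

Let $R\ge2$, $v=F(y)$ and $x=y-\lambda v$, and suppose that $\|y-p\|\le R<\|x-p\|$. By (2.1), we reach a contradiction once we show that $\langle v,\hat\jmath(x-p)\rangle\ge0$.

In case (a), choose $C>0$ with $\|F(a)\|\le C(1+\|a-p\|)$ for all $a$. Then $\|v\|\le2CR$. Applying (2.5) to $y$ and $p+\lambda v$, we get
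$$\langle v,\hat\jmath(x-p)\rangle\ge\delta R-C(1+2\lambda CR).$$
This is nonnegative for $\lambda\le\delta/(4C^2)$ and $R\ge2C/\delta$.

In case (b), there are $C>0$ and arbitrarily large $R$ with $\|F\|\le CR$ on $B(p,R)$. For such $R$ and $\lambda C\le1/2$, we have $\|y-p\|\ge R/2$. So (2.5) gives
$$\langle v,\hat\jmath(y-p)\rangle\ge\delta R/2-\|F(p)\|.$$
By (2.2), the normalizations of $x-p$ and $y-p$ are within $2\lambda C$ of each other. By (J2), there is $\lambda^*\in(0,1/(2C)]$, independent of $R$, such that
$$\|\hat\jmath(x-p)-\hat\jmath(y-p)\|\le\frac{\delta}{4C}\qquad\text{for }\lambda\le\lambda^*.$$
Then $\langle v,\hat\jmath(x-p)\rangle\ge\delta R/4-\|F(p)\|$, which is nonnegative for large $R$. □

**Remark 3.2.** The mapping in Theorem 1.1 is Lipschitz and strongly accretive, so that theorem is a special case of Theorem 3.4(a). We do not know whether uniform smoothness can be omitted from R2) or from Theorem 3.4(b), or whether boundedness can be omitted from Theorem 3.2.

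## 4. APPLICATIONS

We first extend [17, Theorem 4.1], which concerns common fixed points.

**Theorem 4.1.** *Let $T_1,\dots,T_N:E\to E$ be nonexpansive with $S=\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$. Replace $J_{i,n}$ by $T_i$ in* (1.2) *and* (1.3), *and replace* C1) *and* C2) *by $0<\alpha\le\beta_n^i\le\beta<1$. Then Theorems 3.1–3.3 and Theorem 3.4*(a), (b) *remain true.*

*Proof.* Lemmas 2.1 and 2.3 hold with $T_i$ in place of $J_r^{A_i}$. In the proof of Lemma 2.4, take $b_k=T_ia_k$. Relation (2.8) now follows from uniform convexity, because $\beta_k\in[\alpha,\beta]$ and $\|a_k'-p\|/\|a_k-p\|\to1$. The inequality $\|b_k-T_iz\|\le\|a_k-z\|$ replaces the use of (2.3). The remaining arguments use only nonexpansiveness of the resolvents. □

In finite dimensions, it is enough that $F$ be *strictly accretive*, meaning that $\langle F(x)-F(y),j(x-y)\rangle>0$ for $x\ne y$.

**Corollary 4.1.** *Let $E$ be finite-dimensional, smooth and strictly convex. Let $F:E\to E$ be strictly accretive, and suppose that $\mathrm{VI}^*(F,S)$ has a generalized solution $p$. Under* C1), C2) *and* C4), *Algorithm 3.1 converges to $p$.*

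*Proof.* The space is uniformly convex and uniformly smooth, so only R1) needs checking. Suppose that $F$ is not uniformly accretive on a ball about $p$ on which it is bounded. By compactness, there are $a_k\to a$ and $b_k\to b$ with $a\ne b$, $F(a_k)\to\xi$, $F(b_k)\to\zeta$ and $\langle\xi-\zeta,j(a-b)\rangle=0$.

Put $a'=(2a+b)/3$ and $b'=(a+2b)/3$. Passing to the limit in the accretivity inequality gives
$$\langle\xi-F(a'),j(a-b)\rangle\ge0,\qquad\langle F(b')-\zeta,j(a-b)\rangle\ge0.$$
Hence $\langle F(a')-F(b'),j(a'-b')\rangle\le0$, which contradicts strict accretivity. □

The last application is to nonsmooth convex minimization. The objective need not be coercive or bounded on bounded sets.

**Corollary 4.2.** *Let $E$ be a Hilbert space, let $f:E\to\mathbb R$ be convex and continuous, and let $F$ be any selection of $\partial f$. Suppose that $p$ minimizes $f$ over $S$ and that $f$ is uniformly convex on some ball centred at $p$. Under* C1), C2) *and* C4), *Algorithm 3.1 converges strongly to $p$.*

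*Proof.* The subgradient inequality gives
$$\langle F(x)-F(y),x-y\rangle\ge2\Big(f(x)+f(y)-2f\Big(\frac{x+y}2\Big)\Big).$$
Thus $F$ is accretive and regular at $p$. By the subdifferential sum rule, some $w\in\partial f(p)$ satisfies (2.6). Since $\langle w,h\rangle\le\langle F(p+th),h\rangle$ for all $h\in E$ and $t>0$, the separation theorem gives $w\in\overline F(p)$. Theorem 3.1 applies. □

## 5. EXAMPLES

**Example 5.1.** Let $E=\ell^s$ with $1<s<\infty$, fix $a\in E$, and put
$$F(x)_k=x_k+x_k^{2k+1}-a_k,\qquad k\ge1.$$
Each function $t^{2k+1}$ is increasing, and it is $1$-Lipschitz on $[-\frac12,\frac12]$. Hence $F$ is a continuous strongly accretive mapping of $E$ into itself. Evaluating $F$ at twice the unit coordinate vectors shows that $M_F(2)=\infty$.

With rule (1.4) and C1)–C3), both algorithms converge strongly for every finite family with a common zero, by Theorem 3.3. With the original step, they diverge for some admissible data, by Theorem 3.4(c).

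**Example 5.2.** Let $E=L^s(0,1)$ with $1<s<\infty$, fix $a\in E$, and put $F(x)=x+\operatorname{sgn}(x)-a$, where the sign is taken pointwise. This mapping is strongly accretive and has linear growth, but it is discontinuous at $0$. By Theorem 3.4(b), under C1)–C3) the unmodified algorithms of [17] converge strongly to the generalized solution.

**Example 5.3.** In infinite dimensions, R1) cannot be replaced by strict accretivity. Regard complex $\ell^2$ as a real Hilbert space $E$, and let
$$F(x)_k=\Big(\frac1k+\mathrm i\Big)x_k,\qquad N=1,\qquad A_1=0,\qquad\lambda_n=(n+2)^{-1/2}.$$
Then $F$ is bounded, linear and strictly accretive, $y_n=x_n$, and the unique solution is $0$.

For $\Phi_n=\prod_{l<n}(I-\lambda_lF)$, letting $k\to\infty$ in the diagonal entries gives
$$\|\Phi_n\|\ge\prod_{l<n}(1+\lambda_l^2)^{1/2}\to\infty.$$
By the uniform boundedness principle, $\{\Phi_nx_0\}$ is unbounded for some $x_0$. So the original iteration diverges from this point.

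The safeguarded iteration from the same point does not converge either. If it did, (1.4) would give $\mu_n=\lambda_n$ for all large $n$. The operators $I-\mu F$, $\mu>0$, commute and have bounded inverses. We would therefore have $\Phi_nx_0=Dx_n$ for a fixed bounded operator $D$ and all large $n$, which is impossible.
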